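# Optimal Metric Multifairness, With or Without a Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric multifairness, introduced by Kim, Reingold and Rothblum, asks a predictor to respect an unknown similarity metric on average over each set of pairs in a collection $\mathcal C$. For sets of mass at least $\gamma$ and error $\tau$, their algorithm competes with linear predictors in $n$ dimensions using $\tilde O(n^2/\tau^2)$ iterations and labeled examples. We show that $O(1/(\gamma\tau^2))$ iterations and $O(\log(|\mathcal C|/\delta)/(\gamma\tau^2))$ metric samples suffice, with probability $1-\delta$, for any bounded class with vanishing Rademacher complexity. Both bounds are optimal up to constants. For linear predictors, the number of labels falls to the optimal $O(n/\tau^2)$. In post-processing we remove the class altogether. When pairs consist of independent individuals, the metric samples alone yield a small predictor that is multifair on the whole population and competes with *every* multifair function.

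## 1 Introduction

A lender who scores applicants by algorithm may be asked to show that comparable applicants receive comparable scores. Dwork et al. [DHPRZ12] made this request precise: given a similarity metric $d$, a predictor $f$ should satisfy $|f(x)-f(x')|\le d(x,x')$ for all individuals $x,x'$. The difficulty is that $d$ records human judgment, which can be collected for only a few pairs.

Kim, Reingold and Rothblum [KRR18] responded with *metric multifairness*. It imposes the constraint on average, with slack $\tau$, over every set in a collection $\mathcal C$ of sets of pairs. Their main theorem (Theorem 2 there) learns a multifair linear predictor of near-optimal loss from a number of judgments logarithmic in $|\mathcal C|$, whatever the metric. To our knowledge, its bounds remain the best known for this problem.

That theorem has two limitations. The algorithm searches $\mathcal C$ about $n^2$ times, where $n$ is the number of features, and the search is the expensive step. It also competes only with linear predictors. To compete with arbitrary predictors when post-processing a trained model, [KRR18] gives each of $N$ listed individuals a separate coordinate. This costs about $N^2$ searches and guarantees nothing outside the list.

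We address both limitations. The table gives our bounds for weights of constant size, sets of mass at least $\gamma$, and failure probability $\delta$. Each iteration makes one search.

| | [KRR18] | This work | Lower bound |
|---|---|---|---|
| Iterations, linear class | $O\big(\frac{n^2\log(n/\delta)}{\tau^2}\big)$ | $O\big(\min\{\frac1{\gamma\tau^2},\,n\log\frac2\tau\}\big)$ | matching for large $n$ |
| Labels, linear class | $O\big(\frac{n^2\log(n/\delta)}{\tau^2}\big)$ | $O\big(\frac{n+\log(1/\delta)}{\tau^2}\big)$ | matching (classical) |
| Metric samples | $\tilde O\big(\frac{\log(\lvert\mathcal C\rvert/\delta)}{\gamma\tau^2}\big)$ | $O\big(\frac{\log(\lvert\mathcal C\rvert/\delta)}{\gamma\tau^2}\big)$ | matching |
| Iterations, post-processing | $\tilde O\big(\frac{N^2}{\tau^2}\big)$, on the list | $O\big(\frac1{\gamma\tau^2}\big)$, on the population | matching |

The last row assumes that we can draw a random partner for a given individual. This is automatic when pairs are independent, and we prove that some such access is necessary.

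The upper bounds in the two middle rows use standard concentration arguments. The other upper bounds rest on two observations. First, each fairness constraint is $O(1/\sqrt\gamma)$-Lipschitz in the mean-square distance between predictors, however they are parameterized. Second, for independent pairs, comparing everyone with a *single* random individual gives an unbiased subgradient at every point of the universe at once. We can therefore run stochastic descent over all functions while storing only a few individuals.

## 2 Setting and definitions

**Notation.** Let $\mathcal X$ be a universe of individuals, $\mathcal D$ a distribution of examples $(x,y)\in\mathcal X\times[-1,1]$, and $\mathcal M$ a distribution on $\mathcal X^2$. The function $d:\mathcal X^2\to[0,2]$ is arbitrary. The loss $L(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R$, with right derivative $L'$. We normalize it so that $L(0,y)=0$ and write $L(f)=\mathbb E_{\mathcal D}L(f(x),y)$.

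Throughout, $\gamma,\tau\in(0,1]$ and $\delta\in(0,1/2]$. All functions and suprema are assumed measurable.

### 2.1 The fairness constraints

A *comparison* is a set $S\subseteq\mathcal X^2$, with mass $p_S=\mathcal M(S)$. A finite collection $\mathcal C$ is *$\gamma$-large* if each member has mass at least $\gamma$. Put
$$V_S(f)=\mathbb E_{\mathcal M}\big[|f(x)-f(x')|\,\big|\,S\big],\qquad d_S=\mathbb E_{\mathcal M}[d\mid S],\qquad R_S(f)=V_S(f)-d_S.$$

**Definition** [KRR18]**.** A predictor $f$ is *$(\mathcal C,d,\tau)$-metric multifair* if $R_S(f)\le\tau$ for all $S\in\mathcal C$.

### 2.2 Access model

**Samples.** A *metric sample* is a triple $(x,x',\Delta)$ with $(x,x')\sim\mathcal M$, $\Delta\in[0,2]$ and $\mathbb E[\Delta\mid x,x']=d(x,x')$. As in [KRR18], the learner may also draw labeled examples from $\mathcal D$ and unlabeled pairs from $\mathcal M$.

**Searches.** A *search* takes a list of pairs with real weights and returns a comparison in $\mathcal C$ of largest total weight. Enumeration does this with $|\mathcal C|$ membership tests per pair.

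**Benchmark.** A hypothesis class $\mathcal F$ is assumed to contain the zero function and to have a closed restriction to each finite set. Let
$$\operatorname{opt}(\mathcal F)=\inf\{L(f):f\in\mathcal F,\ R_S(f)\le0\text{ for all }S\in\mathcal C\}.$$
A *$\tau$-solution for $\mathcal F$* is a $(\mathcal C,d,\tau)$-metric multifair predictor with loss at most $\operatorname{opt}(\mathcal F)+\tau$. This is the guarantee sought in [KRR18].

We write $\mathcal F_{\rm all}$ for the class of all functions $\mathcal X\to[-1,1]$. The Rademacher complexity of $\mathcal F$ is $\mathfrak R_j(\mathcal F)=\sup_{x_1,\dots,x_j}\mathbb E\sup_{f\in\mathcal F}\frac1j\sum_i\epsilon_if(x_i)$, with independent uniform signs $\epsilon_i$.

## 3 Learning in a dimension-free number of iterations

**Theorem 1.** *Let $\mathcal C$ be $\gamma$-large and let $\mathcal F$ be a class of functions into $[-B,B]$, where $B\ge1$. Suppose $\mathfrak R_j(\mathcal F)\le\tau/128$ for all $j\ge k_{\mathcal F}$. With probability at least $1-\delta$, Algorithm 1 returns a $\tau$-solution for $\mathcal F$, lying in its convex hull, using*
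$$T=O\Big(\frac{B^2}{\gamma\tau^2}\Big)\text{ iterations}\qquad\text{and}\qquad m=O\Big(\frac{\log(|\mathcal C|/\delta)}{\gamma\tau^2}\Big)\text{ metric samples.}$$
*It draws $k=O(k_{\mathcal F}+B^2\log(1/\delta)/\tau^2)$ labeled examples and $u=O(k_{\mathcal F}/\gamma+B^2m)$ unlabeled pairs. Each iteration makes one search and one least-squares fit over $\operatorname{conv}\mathcal F$.*

The following special case strengthens the main theorem of [KRR18] in its own access model.

**Corollary 2.** *Suppose $\|x\|_1\le1$ on $\mathcal X\subseteq\mathbb R^n$, and let $\mathcal F=\{\langle w,\cdot\rangle:w\in[-B,B]^n\}$. With probability at least $1-\delta$, a $\tau$-solution in $\mathcal F$ can be learned from $O(B^2(n+\log(1/\delta))/\tau^2)$ labeled examples and the same $m$ metric samples, in*
$$O\big(\min\{B^2/(\gamma\tau^2),\ n\log(2B/\tau)\}\big)$$
*iterations. Each iteration consists of one search and a polynomial-time computation.*

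When Algorithm 1 searches by enumeration, the term of the running time proportional to $|\mathcal C|$ is linear in $n$. In [KRR18] it is cubic.

That paper also clips linear predictions to $[-1,1]$. Its analysis uses convexity in $w$, which clipping does not preserve, so we compare on the unclipped class. Theorem 1 covers the clipped class too, with no dependence on the weight bound, because its pseudo-dimension is at most $n$. We do not claim an efficient least-squares fit in that case.

Set $\alpha=\tau/8$ and $\eta=\gamma\alpha/100$. From metric samples $(x_i,x_i',\Delta_i)$ and unlabeled pairs $(z_j,z_j')$, define
$$q_S=\frac4{5m}\sum_{i=1}^m1_S(x_i,x_i'),\qquad H_S=\frac1m\sum_{i=1}^m1_S(x_i,x_i')(\Delta_i+5\alpha),$$
$$U_S(f)=\frac1u\sum_{j=1}^u1_S(z_j,z_j')\,|f(z_j)-f(z_j')|,\qquad W_S(f)=U_S(f)-H_S.$$
The *score* $W_S(f)$ is the total weight of $S$ in a weighted list of pairs, so one search maximizes it.

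> **Algorithm 1: Switching descent on predictions**
>
> Set $f_1=0$ and $P=\emptyset$. For $t=1,\dots,T$:
>
> 1. Search for a comparison $S_t$ maximizing $W_S(f_t)$.
> 2. If $W_{S_t}(f_t)>0$, let $G_t$ be the direction for $S_t$. Otherwise add $t$ to $P$ and let $G_t$ be the direction for the loss.
> 3. Set $f_{t+1}=\Pi(f_t-\eta G_t)$.
>
> Return $\bar f=|P|^{-1}\sum_{t\in P}f_t$.

For Theorem 1 we work in $L_2(\hat\nu)$, where $\hat\nu$ averages three empirical distributions: those of the labeled individuals, the $z_j$, and the $z_j'$. The direction for $S$ is a subgradient of $U_S/q_S$. The direction for the loss is a subgradient of the empirical loss $\hat L$. The map $\Pi$ is projection onto $\operatorname{conv}\mathcal F$. Appendix A proves all the results of this section.

### 3.1 Post-processing against all predictors

In post-processing, the label is $y=g(x)$ for a trained model $g$ that we can evaluate. No labels need to be learned, so the natural benchmark is $\mathcal F_{\rm all}$. Uniform convergence fails for this class, and we use the following access in its place.

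Choose a uniform *role* $r\in\{0,1,2\}$. Then draw $(x,z)\sim\mathcal D$ if $r=0$, $(x,z)\sim\mathcal M$ if $r=1$, and $(z,x)\sim\mathcal M$ if $r=2$. Thus $z$ is a label in role 0 and a *partner* otherwise. Let $\nu$ be the law of $x$.

**Definition.** A *sampler* is a map $\sigma(x,\omega)=(r,z)$ such that $(x,r,z)$ has the law above when $x\sim\nu$ and $\omega$ is an independent random seed. It has *width* $\kappa$ if each seed comes with a list of at most $\kappa$ individuals containing every partner returned with that seed.

A sampler carries no information about $d$. Here are two examples.

- **Independent pairs.** Suppose individuals are drawn from an unknown distribution $\mu$ and $\mathcal M=\mu\times\mu$. A seed is a uniform role together with one *anchor* drawn from $\mu$. The sampler returns $g(x)$ in role 0 and the anchor otherwise. Its width is 1.
- **Stratified pairs.** Suppose there are $\kappa$ disjoint, recognizable strata with distributions $\mu_i$ that we can sample. Let the population be $\sum_i a_i\mu_i$ and let $\mathcal M=\sum_{i,j} a_{ij}\,\mu_i\times\mu_j$, with known weights. One anchor per stratum gives width $\kappa$. This allows a regulator to oversample small groups.

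Given $f$ and $\omega$, write $(r,z)=\sigma(x,\omega)$ and define functions on all of $\mathcal X$ by
$$G_0(f,\omega)(x)=3\cdot1[r=0]\,L'(f(x),z),\tag{1}$$
$$G_S(f,\omega)(x)=\frac3{q_S}\operatorname{sgn}(f(x)-f(z))\,\Big(1[r=1,\,(x,z)\in S]+1[r=2,\,(z,x)\in S]\Big).\tag{2}$$
We now run Algorithm 1 with fresh unlabeled pairs in each iteration. The direction $G_t$ is the average of (1) or (2) over $b=O(\log(1/\delta))$ fresh seeds, and $\Pi$ clips each prediction to $[-1,1]$.

Below, an *operation* is an arithmetic step, a table look-up, a membership test, or a call to $\sigma$, $g$, $L$ or $L'$.

**Theorem 3.** *Let $\mathcal C$ be $\gamma$-large and suppose a sampler is given. With probability at least $1-\delta$, Algorithm 1 returns a deterministic $\tau$-solution for $\mathcal F_{\rm all}$ using*
$$T=O\Big(\frac1{\gamma\tau^2}\Big)\text{ iterations},\quad m=O\Big(\frac{\log(|\mathcal C|/\delta)}{\gamma\tau^2}\Big)\text{ metric samples},\quad s=O\Big(\frac{\log(1/\delta)}{\gamma\tau^2}\Big)\text{ seeds},$$
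*and $u=O(\log(T|\mathcal C|/\delta)/(\gamma\tau^2))$ unlabeled pairs per iteration.*

*If the sampler has width $\kappa$, the output can be evaluated at any individual in $O(s)$ operations. Training then takes $T$ searches and $\kappa\cdot\operatorname{poly}(m)$ further operations. For an arbitrary sampler, evaluation takes $(\log(4/\delta))^{O(1/(\gamma\tau^2))}$ operations.*

No bound here depends on the universe. Every predictor that satisfies all the pairwise constraints of [DHPRZ12] belongs to the benchmark, however complicated it is. For independent pairs, its loss is therefore matched to within $\tau$ by a multifair predictor built from $g$, $T$ comparisons and $s$ anchors. Neither count depends on $|\mathcal C|$.

If we are willing to enumerate $\mathcal C$, even the unlabeled pairs are unnecessary.

**Theorem 4.** *Consider post-processing with independent pairs and a $\gamma$-large $\mathcal C$. With probability at least $1-\delta$, a $\tau$-solution for $\mathcal F_{\rm all}$ can be computed from*
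$$m=O\Big(\frac{\log(|\mathcal C|/(\tau\delta))}{\gamma\tau^2}\Big)$$
*metric samples and no other data. Training takes $O((|\mathcal C|m+m^2)\log(2/\tau))$ operations, and evaluation takes $O(m)$.*

These theorems also give guarantees for true labels $y\in\{-1,1\}$. Let $g^*(x)=\mathbb E[y\mid x]$, and post-process an estimate $g$ under the loss $\frac{1+g(x)}2L(\cdot,1)+\frac{1-g(x)}2L(\cdot,-1)$. This differs from the true conditional loss by a $|g(x)-g^*(x)|$-Lipschitz function of the prediction. Hence the output has true loss at most
$$\operatorname{opt}(\mathcal F_{\rm all})+\tau+2\,\mathbb E|g-g^*|.$$
It is multifair however poor $g$ may be.

## 4 Searching with an agnostic learner

The following proposition is the only property of the search that we use. It allows the search to be approximate.

**Proposition 5.** *Suppose that for every $S\in\mathcal C$,*
$$|U_S(f)-p_SV_S(f)|\le\alpha p_S\qquad\text{and}\qquad|H_S-p_S(d_S+5\alpha)|\le\alpha p_S.\tag{3}$$
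*Let $\hat S$ maximize $W_S(f)$ to within $\gamma\alpha$. If $W_{\hat S}(f)>0$, then $R_{\hat S}(f)>3\alpha$. Otherwise $f$ is $(\mathcal C,d,\tau)$-metric multifair.*

*Proof.* By (3), $p_S(R_S(f)-7\alpha)\le W_S(f)\le p_S(R_S(f)-3\alpha)$. The upper bound gives the first claim. In the second case every $S$ has $W_S(f)\le\gamma\alpha\le p_S\alpha$, so the lower bound gives $R_S(f)\le8\alpha=\tau$. ∎

The weights defining the score have total absolute value $O(B)$. Sample a pair in proportion to its absolute weight and label it with the sign of that weight. A proper agnostic learner for $\mathcal C$, run on this distribution with accuracy $\Theta(\gamma\tau/B)$, performs the search without any new metric samples.

Thus $O(B^2/(\gamma\tau^2))$ calls to the learner suffice. Theorem 3 of [KRR18] makes $\tilde O(B^2n^2/(\gamma^2\tau^2))$ calls, though it also permits improper learners at the price of a weaker benchmark.

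## 5 Hardness of improving the bounds

The results in this section concern outputs in $[-1,1]$ and the benchmark $\mathcal F_{\rm all}$ on a finite universe. With standard basis vectors as features, this is the linear class with $B=1$. Theorems 6 and 7 hold for post-processing with independent pairs, known $\mathcal D$ and $\mathcal M$, and a function $d$ that is a true metric. The proofs are in Appendix B.

**Metric samples.** Theorem 4 of [KRR18] gives $\Omega(\log|\mathcal C|)$ for constant $\gamma$ and $\tau$. We determine the dependence on all four parameters.

**Theorem 6.** *Let $\gamma\le1/8$, $\tau\le1/16$, $\delta\le1/4$ and $K\ge1$. There is a $\gamma$-large collection of $K$ comparisons for which any algorithm that, for every metric, finds a $\tau$-solution with probability $1-\delta$ needs at least*
$$\frac{\log(1+K/(4\delta))}{1024\,\gamma\tau^2}$$
*metric samples.*

In particular, the total amount of data in Theorem 4 is optimal whenever $|\mathcal C|/\delta\ge1/\tau$.

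**Iterations.** The next bound allows unlimited computation between searches.

**Theorem 7.** *Let $\gamma\le1/10$ and $\tau\le1/20$. Suppose an algorithm knows $d$, but learns about $\mathcal C$ only from an oracle that reveals at most one comparison per call. However the oracle chooses its replies, $\Omega(1/(\gamma\tau^2))$ calls are needed in the worst case to find a $\tau$-solution for $\gamma$-large $\mathcal C$ with probability $1/2$.*

**Labels.** If distinct individuals are at distance 2, the constraints are vacuous. For the loss $-ty$ with $y\in\{-1,1\}$, replacing a predictor by its sign at most doubles the excess loss over $\mathcal F_{\rm all}$. The classical lower bound for agnostic classification on $n$ points [AB99, Chapter 5] then gives $\Omega((n+\log(1/\delta))/\tau^2)$ labels for small $\tau$ and $\delta$. This matches Corollary 2 for constant $B$.

**The sampler.** In Theorem 3, neither the sampler nor the width condition for efficiency can simply be dropped.

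**Proposition 8.** *Let $\mathcal C=\{\mathcal X^2\}$ and $\delta=1/10$.*

*(a) With only random draws from $\mathcal M$, finding a $1/10$-solution on $N+2$ individuals can require more than $N/2$ draws.*

*(b) No post-processor finds $\tau$-solutions for all samplers using $\operatorname{poly}(1/\tau)$ samples and operations for training and for each evaluation.*

## 6 Related work and discussion

The closest work is [KRR18], from which we take the problem and the use of switching subgradient descent, a method that goes back to Polyak [Pol67]. Rothblum and Yona [RY18] obtain a stronger fairness guarantee for classes of bounded complexity when the metric is known. Jung et al. [JKN+21] enforce elicited pairwise constraints over a class of bounded VC dimension. Ilvento [Ilv20] and Olson et al. [OZDS26] learn an approximation to the metric itself.

Petersen et al. [PMSY21] post-process by smoothing over a similarity graph, and their extension to a new individual uses that individual's similarities. Shah [Sha26] repairs scores on a fixed pool. Our predictors never consult the metric after training. Post-processing under many constraints is also studied in [GGJ+22, HLRY23], where the constraints are built from averages over single individuals. Ours couple the predictions of two individuals, which is why a sampler is needed.

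Several techniques come from elsewhere. Bounding the number of corrections by a mean-square potential is the method behind the regularity lemma of [TTV09] and multicalibration [HKRR18]. The link between auditing and agnostic learning is from [HKRR18, KNRW18, KRR18]. Comparing each vertex with a small random sample is classical for dense graphs [GGR98]. Dai et al. [DXH+14] represent stochastic functional gradients by stored seeds, and our recursive evaluation follows Parnas and Ron [PR07]. Theorem 4 plays gradient descent against exponential weights, as in [CHW12]; see [HJZ23] for such dynamics in multicalibration. Theorem 6 uses the second-moment method for mixtures [IS03], and Theorem 7 uses random sets in the spirit of [KY15].

We leave three questions open. The first is the exact iteration complexity in small dimension. The second is the exact evaluation cost for arbitrary samplers. The third is whether one algorithm can attain both the search count of Theorem 3 and the total sample size of Theorem 4.

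## A Analysis of the algorithms

**Overview.** Before any sampling, fix a member $f^*$ of the benchmark class with $R_S(f^*)\le0$ for all $S$ and $L(f^*)\le\operatorname{opt}+\alpha$. "With high probability" means with failure probability at most $\delta/10$. Each proof uses fewer than ten such events.

**Fairness.** If (3) holds for every iterate, Proposition 5 shows that $f_t$ is multifair for each $t\in P$. Since each $R_S$ is convex, $\bar f$ is then multifair too, provided $P\ne\emptyset$.

**Utility.** We use two standard deterministic facts.

**Lemma 9.** *(a) Let $\Pi$ be projection onto a closed convex subset of a Hilbert space that contains $f^*$. Let $f_1=0$ and $f_{t+1}=\Pi(f_t-\eta G_t)$. If $\|f^*\|\le B$, $\sum_t\|G_t\|^2\le50T/\gamma$ and $T\ge200B^2/(\gamma\alpha^2)$, then*
$$\sum_{t=1}^T\langle G_t,f_t-f^*\rangle\le\alpha T/2.$$

*(b) Let $\ell$ be convex. Suppose $e_t=\ell(f_t)-\ell(f^*)$ for $t\in P$, $e_t>\alpha$ for $t\notin P$, and $\sum_te_t\le\alpha T$. Then $P\ne\emptyset$ and $\ell(\bar f)\le\ell(f^*)+\alpha$.*

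*Proof.* (a) Projection does not increase the distance to $f^*$, so
$$2\eta\langle G_t,f_t-f^*\rangle\le\|f_t-f^*\|^2-\|f_{t+1}-f^*\|^2+\eta^2\|G_t\|^2.$$
Summing over $t$ and dividing by $2\eta$ gives the bound $B^2/(2\eta)+25\eta T/\gamma\le\alpha T/4+\alpha T/4$.

(b) If $P$ were empty, the sum would exceed $\alpha T$. Removing the terms outside $P$ leaves $\sum_{t\in P}e_t\le\alpha|P|$. Now apply Jensen's inequality. ∎

### A.1 Estimating the scores

Call an adapted sequence $X_1,\dots,X_N$ *tame* if $|X_j|\le a/\gamma$ and $\mathbb E[X_j^2\mid\text{past}]\le a/\gamma$ for an absolute constant $a$.

**Lemma 10.** *For a tame sequence and $\varepsilon\in(0,1]$,*
$$\Pr\Big[\Big|\sum_j\big(X_j-\mathbb E[X_j\mid\text{past}]\big)\Big|>\varepsilon N\Big]\le2e^{-\gamma\varepsilon^2N/(6a)}.$$

*Proof.* By Freedman's inequality [Fre75], a martingale with increments bounded by $c$ and total conditional variance at most $v$ exceeds $x$ with probability at most $\exp(-x^2/(2v+2cx))$. Apply it to both signs with $c=2a/\gamma$, $v=aN/\gamma$ and $x=\varepsilon N$. ∎

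The variables $1_S/p_S$ and $1_S\cdot(\Delta+5\alpha)/p_S$ are tame. By a union bound, $m=O(\log(|\mathcal C|/\delta)/(\gamma\tau^2))$ samples ensure with high probability that
$$p_S/2\le q_S\le p_S\quad\text{and}\quad|H_S-p_S(d_S+5\alpha)|\le\alpha p_S\qquad\text{for all }S\in\mathcal C.\tag{4}$$
From now on we condition on metric samples satisfying (4).

### A.2 Learning with a hypothesis class

**Proof of Theorem 1.** We first show that, with high probability, all $f\in\operatorname{conv}\mathcal F$ and $S\in\mathcal C$ satisfy
$$|\hat L(f)-L(f)|\le\alpha,\qquad|U_S(f)-p_SV_S(f)|\le\alpha p_S.\tag{5}$$
Taking the convex hull does not change $\mathfrak R_j$. Symmetrization, contraction and the bounded-differences inequality [SB14, Chapter 26] bound the first deviation by $2\mathfrak R_k+O(B\sqrt{\log(1/\delta)/k})\le\alpha$.

Let $u_S$ be the number of unlabeled pairs in $S$. Lemma 10 gives $|u_S/u-p_S|\le\alpha p_S/(4B)$ for all $S$. In particular, $\gamma u/2\le u_S\le2p_Su$. Given which pairs lie in $S$, those pairs are independent draws from $\mathcal M$ conditioned on $S$. Let $\hat V_S(f)$ be the average of $|f(z)-f(z')|$ over them. The same three tools give, for all $S$,
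$$\sup_f|\hat V_S(f)-V_S(f)|\le4\mathfrak R_{u_S}+O\Big(B\sqrt{\log(|\mathcal C|/\delta)/u_S}\Big)\le\alpha/2.$$
Since $U_S=(u_S/u)\hat V_S$ and $0\le\hat V_S\le2B$, this proves (5). Hence (3) holds for every iterate.

Next we bound the directions. For $h=f-f'$, Cauchy–Schwarz gives
$$|U_S(f)-U_S(f')|\le\frac1u\sum_{j:(z_j,z'_j)\in S}\big(|h(z_j)|+|h(z_j')|\big)\le\sqrt{6u_S/u}\;\|h\|_{L_2(\hat\nu)}.$$
So the subgradients of $U_S/q_S$ have squared norm at most $12p_S/q_S^2\le48/\gamma$. Those of $\hat L$ have squared norm at most 3. Lemma 9(a) therefore applies with $T=\lceil200B^2/(\gamma\alpha^2)\rceil$.

Let $\phi_t=\hat L$ for $t\in P$ and $\phi_t=U_{S_t}/q_{S_t}$ otherwise. Put $e_t=\phi_t(f_t)-\phi_t(f^*)$, which is at most $\langle G_t,f_t-f^*\rangle$ by convexity. For $t\notin P$ and $S=S_t$, combining (5), $V_S(f^*)\le d_S$ and Proposition 5 gives
$$e_t\ge\frac{p_S}{q_S}\big(R_S(f_t)-2\alpha\big)>\alpha.\tag{6}$$
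By Lemma 9(b), $P\neq\emptyset$ and $\hat L(\bar f)\le\hat L(f^*)+\alpha$. By (5), $L(\bar f)\le\operatorname{opt}(\mathcal F)+4\alpha$. ∎

**Proof of Corollary 2.** We have $\mathbb E\|\sum_{i\le j}\epsilon_ix_i\|_1\le(n\sum_i\|x_i\|_2^2)^{1/2}\le\sqrt{nj}$. Thus $\mathfrak R_j\le B\sqrt{n/j}$, and $k_{\mathcal F}=O(B^2n/\tau^2)$. The projection is a convex quadratic program in $w$. This gives the first iteration bound.

For the second, keep the same samples and searches, but update by the classical center-of-gravity method. Start with the body $Q=[-B,B]^n$. Choose $w_t$ so that every halfspace through it contains at least a third of the volume of the current body. Such a point can be found in randomized polynomial time [BV04]. Define $P$ and $\phi_t$ as above, take a subgradient $v_t$ of $\phi_t$ at $w_t$, and discard all $w$ with $\langle v_t,w-w_t\rangle\ge0$. Stop if nothing remains.

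Let $w^*$ represent $f^*$, and put $\varepsilon=\alpha/(8B)$. Each $\phi_t$ varies by at most $8B$ on $Q$. By convexity, $\phi_t\le\phi_t(w^*)+\alpha$ on $Q^*=(1-\varepsilon)w^*+\varepsilon Q$.

After $O(n\log(1/\varepsilon))$ cuts, the remaining volume is smaller than that of $Q^*$. So some $w\in Q^*$ was discarded at some step $t$, and there
$$\phi_t(w_t)\le\phi_t(w)\le\phi_t(w^*)+\alpha.$$
By (6), this step lies in $P$. The iterate in $P$ with least empirical loss is therefore a $\tau$-solution. ∎

### A.3 Descent over all functions

From here on, norms and inner products are those of $L_2(\nu)$. Projection onto $\mathcal F_{\rm all}$ in this space is pointwise clipping.

**Lemma 11.** *Fix $f\in\mathcal F_{\rm all}$. For each $i\in\{0\}\cup\mathcal C$, we have $|G_i(f,\omega)|\le6/\gamma$ pointwise and $\mathbb E_\omega\|G_i(f,\omega)\|^2\le24/\gamma$. Moreover,*
$$\mathbb E_\omega\langle G_0(f,\omega),f-f^*\rangle\ge L(f)-L(f^*),\qquad\mathbb E_\omega\langle G_S(f,\omega),f-f^*\rangle\ge\frac{p_S}{q_S}R_S(f).$$

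*Proof.* By Fubini's theorem, averaging over $\omega$ and $x\sim\nu$ is the same as averaging over the experiment $(x,r,z)$ of Section 3.1. We have $|G_0|\le3$ and $|G_S|\le3/q_S\le6/\gamma$. The bracket in (2) equals 1 with probability $2p_S/3$ and is 0 otherwise. Hence $\mathbb E\|G_S\|^2\le6p_S/q_S^2\le24/\gamma$.

Let $h=f-f^*$. Role 0 gives $\mathbb E\langle G_0,h\rangle=\mathbb E_{\mathcal D}[L'(f(x),y)h(x)]$, which is at least $L(f)-L(f^*)$ by convexity. Roles 1 and 2 together give
$$\mathbb E\langle G_S,h\rangle=\frac1{q_S}\,\mathbb E_{\mathcal M}\Big[1_S(x,x')\operatorname{sgn}(f(x)-f(x'))\,\big(h(x)-h(x')\big)\Big].$$
Since $\operatorname{sgn}(a)(a-a^*)\ge|a|-|a^*|$, this is at least $(p_S/q_S)(V_S(f)-V_S(f^*))$. Finally, $V_S(f^*)\le d_S$. ∎

Consider any sequence of such directions $G$, each formed with a fresh seed. The variables $\langle G,f-f^*\rangle$ are bounded by $12/\gamma$ and have conditional second moment at most $96/\gamma$. The variables $\gamma\|G\|^2$ lie in $[0,36/\gamma]$ and have conditional mean at most 24. Both sequences are therefore tame.

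**Proof of Theorem 3.** Take $T=\lceil200/(\gamma\alpha^2)\rceil$ and $s=Tb$. The unlabeled pairs of iteration $t$ are independent of $f_t$, and the variables $1_S\cdot|f_t(z)-f_t(z')|/p_S$ are tame. By Lemma 10 and a union bound over $t$ and $S$, condition (3) holds for all iterates with high probability.

Set $e_t=L(f_t)-L(f^*)$ for $t\in P$, and $e_t=(p_{S_t}/q_{S_t})R_{S_t}(f_t)$ otherwise. In the second case $e_t>3\alpha$ by Proposition 5.

Let $G_{t1},\dots,G_{tb}$ be the directions averaged in iteration $t$. Their seeds are drawn after the search. Apply Lemma 10 to the two tame sequences above, each of length $s$, and bound the conditional means by Lemma 11. With high probability,
$$\sum_te_t\le\sum_t\langle G_t,f_t-f^*\rangle+\frac{\alpha T}2,\qquad\sum_t\|G_t\|^2\le\frac1b\sum_{t,j}\|G_{tj}\|^2\le\frac{25T}\gamma.$$
Lemma 9(a) gives $\sum_te_t\le\alpha T$. Lemma 9(b) then gives $P\ne\emptyset$ and $L(\bar f)\le\operatorname{opt}(\mathcal F_{\rm all})+2\alpha$. So $\bar f$ is a $\tau$-solution.

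It remains to evaluate $\bar f$. Store the seeds, the set $P$, and each $S_t$ together with $q_{S_t}$. By (1) and (2), computing $f_{t+1}(x)$ requires $f_t(x)$, the values of $f_t$ at no more than $b$ partners, and $O(b)$ operations. Direct recursion costs $O((b+1)^T)$.

If the width is $\kappa$, then during iteration $t$ we also tabulate $f_t$ on the at most $\kappa b$ individuals listed by its seeds. With these tables, $f_1(x),\dots,f_T(x)$ can be computed in order in $O(s)$ operations, for any $x$. Each table entry uses only earlier tables. Training makes at most $\kappa s+2uT$ evaluations of this kind and $O((m+u)T)$ other operations outside the searches. ∎

### A.4 Using only the metric samples

**Proof of Theorem 4.** Use an initial batch of metric samples to compute the $q_S$. Reserve $T=O(\log(|\mathcal C|/(\tau\delta))/(\gamma\tau^2))$ further samples $(z_t,z_t',\Delta_t)$. A *level* is a number $v=1-j\alpha\in[-1,1]$ with $j$ an integer. For a level $v$, define the convex functions
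$$\psi_0(f)=L(f)-v,\qquad\psi_S(f)=(p_S/q_S)R_S(f).$$

The run at level $v$ starts from $f_1=0$ and the uniform distribution $\lambda_1$ on $\{0\}\cup\mathcal C$. In round $t$, draw $i_t\sim\lambda_t$ and form a seed $\omega_t$ from a uniform role and the anchor $z_t$. Set
$$G_t=G_{i_t}(f_t,\omega_t),\qquad f_{t+1}=\Pi(f_t-\eta G_t),\qquad\lambda_{t+1,i}\propto\lambda_{t,i}\,e^{\eta\xi_{t,i}},$$
where
$$\xi_{t,0}=L(f_t(z_t),g(z_t))-v,\qquad\xi_{t,S}=\frac{1_S(z_t,z_t')}{q_S}\big(|f_t(z_t)-f_t(z_t')|-\Delta_t\big).$$
The run *accepts* if $\max_i\sum_t\xi_{t,i}\le4\alpha T$. Its output is $\bar f=\frac1T\sum_tf_t$.

Given the past, $\xi_{t,i}$ has mean $\psi_i(f_t)$, magnitude at most $4/\gamma$, and second moment at most $16/\gamma$. Writing $\xi_t^2$ for the coordinatewise square, all of the sequences
$$\xi_{t,i},\qquad\lambda_t\cdot\xi_t,\qquad\gamma\,\lambda_t\cdot\xi_t^2,\qquad\langle G_t,f_t-f^*\rangle,\qquad\gamma\|G_t\|^2$$
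are tame. Apply Lemma 10 with a union bound over these sequences and the $O(1/\tau)$ levels. With high probability, every sum is within $\alpha T$ of the sum of its conditional means. The union bound needs no independence between runs, so all levels share the same samples.

*An accepting run is good.* By convexity, $\psi_i(\bar f)\le5\alpha$ for all $i$. Thus $R_S(\bar f)\le5\alpha$ for all $S$, and $L(\bar f)\le v+5\alpha$.

*Every level $v\ge L(f^*)$ accepts.* By Lemma 11, the conditional mean of $\langle G_t,f_t-f^*\rangle$ is at least $\lambda_t\cdot\psi(f_t)$, which is the conditional mean of $\lambda_t\cdot\xi_t$. Lemma 9(a) therefore gives
$$\sum_t\lambda_t\cdot\xi_t\le\sum_t\langle G_t,f_t-f^*\rangle+2\alpha T\le2.5\,\alpha T.$$
Let $Z_t=\sum_i\exp(\eta\sum_{t'\le t}\xi_{t',i})$. Since $|\eta\xi_{t,i}|\le1$, and $e^x\le1+x+x^2$ on this range,
$$Z_t/Z_{t-1}\le\exp(\eta\,\lambda_t\cdot\xi_t+\eta^2\lambda_t\cdot\xi_t^2).$$
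Multiplying these inequalities and taking logarithms yields
$$\max_i\sum_t\xi_{t,i}\le\frac{\log(|\mathcal C|+1)}\eta+2.5\,\alpha T+\frac{17\eta T}\gamma\le4\alpha T,$$
provided $T\ge100\log(|\mathcal C|+1)/(\gamma\alpha^2)$.

Because $|L(f^*)|\le1$, the top level accepts. Bisection therefore finds, in $O(\log(2/\tau))$ runs, an accepting level $v$ that is either the lowest level or lies just above a rejecting one. In both cases $v\le L(f^*)+\alpha$. Its output is multifair and has loss at most $\operatorname{opt}(\mathcal F_{\rm all})+7\alpha$.

Storing the values $f_t(z_t)$ makes each evaluation cost $O(T)$, as in Theorem 3. Each round then costs $O(|\mathcal C|+T)$. ∎

## B Proofs of the hardness results

All the constructions use the loss $L(t,y)=-ty$. When the labels $\pm1$ are equally likely, define the *gap*
$$\Gamma(f)=\mathbb E[f\mid y=1]-\mathbb E[f\mid y=-1].$$
Then $L(f)=-\Gamma(f)/2$. So a $\tau$-solution $f$ has $\Gamma(f)\ge\Gamma(f^*)-2\tau$ for every exactly multifair $f^*\in\mathcal F_{\rm all}$.

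**Proof of Theorem 6.** Let $J=\lfloor1/(4\gamma)\rfloor$, so that $J\ge2$ and $J\ge1/(8\gamma)$. Let $\mu$ be uniform on $\{-1,1\}\times[J]^K$, with the first coordinate as the label. For $i\in[K]$, let
$$S_i=\{((1,a),(-1,a')):a_i=a_i'\}.$$
Its mass is $1/(4J)\ge\gamma$. Conditioned on $S_i$, each of $a$ and $a'$ is uniform. Hence $V_{S_i}(f)\ge\Gamma(f)$ for every $f$.

We define metrics $d_0,\dots,d_K$. Distinct individuals with the same label are always at distance 1. For individuals with opposite labels, put
$$d_0=\tfrac32,\qquad d_i=\tfrac32-8\tau h_i,\qquad\text{where }h_i=1[a_i=a_i']-1/J.$$
All nonzero distances lie in $[1,2]$, so the triangle inequality holds. For opposite labels the response $\Delta$ lies in $\{1,2\}$ and has the correct mean. Otherwise it is exact.

Under $d_0$ the predictor $\frac34y$ is exactly multifair, so a $\tau$-solution has gap at least $\frac32-2\tau$. Under $d_i$, fairness on $S_i$ forces a gap of at most $\frac32-8\tau(1-1/J)+\tau\le\frac32-3\tau$. Let $E$ be the event that the output has gap at most $\frac32-3\tau$. Writing $\mathbb P_i$ for probability under $d_i$, we have $\mathbb P_0(E)\le\delta$ and $\mathbb P_i(E)\ge1-\delta$ for $i\ge1$.

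The likelihood ratio $\ell_i$ of one metric sample, relative to $\mathbb P_0$, is $1\pm16\tau h_i$ for opposite labels, with the sign determined by $\Delta$. It is 1 otherwise. The $h_i$ are independent and centered. So $\mathbb E_0[\ell_i\ell_j]=1$ for $i\ne j$, and
$$\mathbb E_0[\ell_i^2]\le1+128\tau^2/J\le1+1024\gamma\tau^2.$$
Let $\Lambda$ be the likelihood ratio of $m$ samples under the mixture $\frac1K\sum_{i\ge1}\mathbb P_i$. Expanding its square gives $\operatorname{Var}_0\Lambda\le(e^{1024\gamma\tau^2m}-1)/K$. By Cauchy–Schwarz,
$$\tfrac12\le1-2\delta\le\mathbb E_0[(\Lambda-1)1_E]\le\sqrt{\delta\operatorname{Var}_0\Lambda}.$$
Thus $e^{1024\gamma\tau^2m}\ge1+K/(4\delta)$. ∎

**Proof of Theorem 7.** Let $J=\lfloor1/(10\gamma)\rfloor$. Let $k$ be the largest odd integer at most $(20\tau)^{-2}$, and put $\rho=1/\sqrt k\ge20\tau$. We show that $T\le Jk/10$ calls do not suffice. This proves the theorem, since $Jk=\Omega(1/(\gamma\tau^2))$.

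The universe has one individual $x_0$ of mass $1/2$ and label $-1$. The remaining mass is uniform on $J$ blocks $A_1,\dots,A_J$ of $N$ individuals each, all labeled $1$. Distinct individuals are at distance 1. Give each $x\ne x_0$ independent uniform signs $b_1(x),\dots,b_k(x)$, and let $\mathcal C$ consist of the sets
$$S_{ji}=\{x\in A_j:b_i(x)=1\}\times\{x_0\}.$$
We let $N\to\infty$ with the other parameters fixed. All estimates below hold with probability $1-o(1)$. Each comparison has mass $1/(8J)+o(1)>\gamma$.

*A good predictor exists.* Put $f^*(x_0)=-1$ and $f^*(x)=\rho/3-\frac12\operatorname{Maj}(b(x))$ elsewhere. For uniform signs,
$$\mathbb E[\operatorname{Maj}(b)\mid b_i=1]=\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge\frac\rho{\sqrt2}.$$
By the law of large numbers, $V_{S_{ji}}(f^*)\le1+\rho/3-\rho/(2\sqrt2)+o(1)<1$, and $\Gamma(f^*)=1+\rho/3+o(1)$. So every $\tau$-solution $f$ satisfies
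$$\Gamma(f)\ge1+\rho/3-2\tau-o(1).\tag{7}$$

*Fairness limits the gap in each block.* Write $\mathbb E_j$ for the average over $A_j$, and put $\Gamma_j(f)=\mathbb E_jf-f(x_0)$. We have $V_{S_{ji}}(f)\ge\mathbb E_j[f(1+b_i)]/\mathbb E_j[1+b_i]-f(x_0)$ and $\mathbb E_jb_i=o(1)$. Uniformly over multifair $f$, it follows that
$$\Gamma_j(f)+\mathbb E_j[fb_i]\le1+\tau+o(1).\tag{8}$$
Average over $i$, and use $|f|\le1$ and $\mathbb E_j(\frac1k\sum_ib_i)^2=\rho^2+o(1)$. This gives $\Gamma_j(f)\le1+\tau+\rho+o(1)$ in every block.

*Unrevealed comparisons limit it further.* Fix the algorithm's coins. For each sequence $I$ of at most $T$ replies, each an index $(j,i)$ or "none", let $f_I$ be the output when the oracle is forced to reply according to $I$. Set $f_I=0$ if there is no valid output. If $(j,i)$ does not occur in $I$, then $f_I$ is independent of the signs $b_i$ on $A_j$. Hence $\mathbb E_j[f_Ib_i]$ has mean zero and variance at most $1/N$.

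The number of sequences $I$ does not depend on $N$. By Chebyshev's inequality and a union bound, the actual output $f$ satisfies $\mathbb E_j[fb_i]=o(1)$ for every unrevealed $S_{ji}$. If $f$ is multifair, (8) gives $\Gamma_j(f)\le1+\tau+o(1)$ in every block that has an unrevealed comparison.

At most $J/10$ blocks have all their comparisons revealed. Averaging over the blocks gives $\Gamma(f)\le1+\tau+\rho/10+o(1)$. This contradicts (7), because $7\rho/30>3\tau$. The algorithm thus fails with probability $1-o(1)$ on the random instance, and hence with probability above $1/2$ on some fixed $\gamma$-large instance. ∎

**Proof of Proposition 8.** Write $V$ for $V_{\mathcal X^2}$.

(a) The universe consists of $[N]$ and two hubs $x_+,x_-$. The distribution $\mathcal D$ is uniform on the hubs, which are labeled by their signs, and $d\equiv0$. Each $i\in[N]$ is secretly assigned to a uniformly random hub. The distribution $\mathcal M$ pairs a uniform $i$ with its hub. Giving everyone the sign of their hub is exactly multifair and has gap 2.

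After at most $N/2$ draws, at least half of the assignments are unseen. Given the algorithm's view, each unseen individual's prediction differs from that of its hub by at least $\Gamma(f)/2$ in expectation. Thus $\mathbb E[\Gamma(f)/4-V(f)]\le0$. But this quantity is at least $0.35$ for a $1/10$-solution, and it is always at least $-2.5$. Success with probability $0.9$ would make its expectation positive.

(b) We use Theorem 2 of [BRR23]. For $\varepsilon\le0.01$ and $\log^4N\le D\le N^\varepsilon$, estimating the maximum matching size of an $N$-vertex bipartite graph of maximum degree $D$ to within $\varepsilon N$, with probability $0.51$, requires $D^{\Omega(1/\varepsilon)}$ adjacency-list queries.

By passing to the bipartite double cover, which doubles both $N$ and the matching size, we may assume that each vertex's side $\chi(x)\in\{-1,1\}$ is known. Let the individuals be uniform vertices, labeled by $g(x)=\chi(x)(\deg(x)-2)/D$. To draw a partner of $x$, choose a uniform $j\in[D]$ and return the $j$th neighbor of $x$, or $x$ itself if there is none. The resulting $\mathcal M$ is symmetric with uniform marginals, so a uniform role together with $j$ is the seed of a sampler. Each sample, and each call to the sampler or to $g$, costs $O(D)$ graph queries.

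For $f\in\mathcal F_{\rm all}$, put $c=(1+\chi f)/2$ and
$$\Psi(f)=\sum_xc(x)+\sum_{\text{edges }\{x,x'\}}\max\{0,\,1-c(x)-c(x')\}.$$
Each edge of a matching, together with its endpoints, contributes at least 1 to $\Psi$. When $c$ is the indicator of a vertex cover, $\Psi$ is the size of that cover. By König's theorem, $\min\Psi$ is the maximum matching size. Expanding $\max\{0,t\}=(t+|t|)/2$ gives
$$\frac{\Psi(f)}N=\frac12+\frac D4L(f)+\frac D8V(f).$$

Let $f^*$ minimize $\Psi$, and take $\tau=1/\lceil4D/\varepsilon\rceil$. For each $\theta\in\{0,\tau,\dots,2\}$, run the post-processor with distance $\theta$ between distinct vertices. For one of these values, $V(f^*)\le\mathbb E_{\mathcal M}d\le V(f^*)+\tau$. With probability $0.9$, that run returns $f$ with $L(f)\le L(f^*)+\tau$ and $V(f)\le V(f^*)+2\tau$. Then $\Psi(f)\le\Psi(f^*)+\varepsilon N/8$.

Estimate $\Psi$ for every output to within $\varepsilon N/8$ by random sampling, and take the least estimate. Subtracting $\varepsilon N/4$ gives a lower estimate of the matching size that is accurate to within $\varepsilon N$. A post-processor with cost $\operatorname{poly}(1/\tau)$ would do this with $\operatorname{poly}(D/\varepsilon)$ queries and success probability above $0.8$. For a sufficiently small constant $\varepsilon$, this contradicts [BRR23]. ∎
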